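# Heuristics for Multi-Warehouse Distribution with Performance Bounds Independent of the Number of Retailers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution systems with several warehouses, constant demand, linear holding costs and traveling salesman tour costs in an arbitrary metric. We give polynomial time heuristics whose expected long run average costs are provably close to the cost of an optimal policy. No bound depends on the number of retailers or warehouses.

First, suppose that trucks are uncapacitated and that the retailers sell one product and have a common holding cost rate. For given warehouses we find a policy within a factor of 10 of optimal in which each retailer uses a single warehouse. The factor remains constant if the warehouses must also be chosen.

Second, suppose that many goods are collected from $m$ suppliers by uncapacitated trucks, that the warehouses are given, and that the holding cost rates of each good vary by at most a factor $\gamma$. We obtain the factor $O(\sqrt{\gamma\log(m+1)})$, with one warehouse for each retailer and good.

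Third, we obtain a constant factor with capacitated trucks, warehouse location decisions and retailer-specific holding cost rates. Here the warehouses have a common fixed order cost and common holding cost rates, and a retailer's supply may be split among trucks and warehouses.

## 1 Introduction

A firm moves goods from suppliers through warehouses to $N$ retailers. It must decide which warehouses to use, which retailers each of them serves, which routes the trucks follow, and how often. Demand at each retailer is constant and known, and shortages are not allowed. The objective is long run average cost.

A truck leaves a warehouse, makes its stops and returns. It takes no time, and it incurs a cost equal to the length of its tour. Fixed charges for hiring a truck or making a stop can be included in the distances. Stock incurs linear holding costs, which are no higher at a warehouse than at a retailer. A warehouse may also have a rent, paid per unit time.

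Herer and Roundy (1990) studied the case of one warehouse and uncapacitated trucks. They showed that if tour lengths are within a factor $\alpha$ of a monotone submodular function, then a power of two policy is within $1.021\sqrt\alpha$ of optimal. In the plane this gave them a factor $O(\log N)$. With the later tree embeddings of Fakcharoenphol, Rao and Talwar (2004), their theorem gives $O(\sqrt{\log N})$. Appendix A shows that no submodular estimate can improve on this, even for a square grid of retailers.

Two of the problems that they left open concern us here. One is limited truck capacity. The other is a system with several warehouses, each of which collects from dispersed suppliers by truck, and in which a retailer must take each good from only one warehouse. We call the last requirement *single sourcing*.

We obtain bounds that are independent of $N$ for both problems. In every case the comparison is with all policies, including those that are not periodic and those that do not use single sourcing.

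| Result | Setting | Single sourcing | Factor |
|---|---|---|---|
| Theorem 1 | Given warehouses, supplier tours, one product, common retailer holding rate, uncapacitated trucks | yes | 10 |
| Corollary 3.2 | The same, with warehouses to be chosen | yes | $O(1)$ |
| Theorem 2 | Given warehouses, tours through $m$ suppliers, many goods, holding rates of each good within a factor $\gamma$, uncapacitated trucks | yes | $O(\sqrt{\gamma\log(m+1)})$ |
| Theorem 3 | Warehouses to be chosen, all with the same order cost and holding rates; retailer-specific rates; capacitated trucks with split deliveries | no | $O(1)$ |

Our policies attach frequencies to routes. A retailer may lie on several routes, and its deliveries need not be equally spaced. Retailers that order rarely can therefore take turns riding on the trips made for retailers that order often.

The difficulty with several warehouses is that these shared trips may come from different warehouses. Assigning each retailer to one of them could destroy the sharing at every frequency. Our main tool is a partition lemma, which shows that a suitable assignment loses only a constant factor. For Theorem 3 we also need a way to coordinate deliveries with the orders of many warehouses at once.

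The results have limits. We do not treat the general submodular order cost that Herer and Roundy add to the tour cost. We do not obtain an absolute constant for many goods. The constant in Theorem 3 is large, and we have not tried to reduce it.

We know of no published worst case bound independent of $N$ for these problems, even with one warehouse. Constant bounds without routing go back to Roundy (1985), and Segev (2025) gives an approximation scheme for joint replenishment. With routing, Anily and Federgruen (1990, 1993) prove asymptotic optimality within a class of regional policies. Gallego and Simchi-Levi (1990) show that direct shipping is effective when order quantities are near a truckload.

Fukunaga, Nikzad and Ravi (2014) give constant factors relative to periodic schedules. Bosman et al. (2017) show that synchronized schedules can lose a logarithmic factor when visit frequencies are prescribed. For one depot and time-varying demand, Bosman and Olver (2020) give an $O(\log\log N)$ approximation, improving on Nagarajan and Shi (2016).

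Teo and Shu (2004) combine location with two-echelon inventory costs, and Li et al. (2013) give constant factors for such models. Jiao and Ravi (2019) give constant factors for location and inventory with direct trips. In these results retailers do not share tours. Harks, König and Matuschke (2013) approximate location and routing without inventories.

The paper proceeds as follows. Section 2 gives the model and three lemmas. Sections 3 and 4 treat single sourcing for one product and for many goods. Section 5 treats capacities and location. Section 6 lists open problems.

## 2 Cost Bounds from Cuts

Suppliers, warehouses and retailers are distinct points of a finite metric space, and all data are rational. A fixed charge $k_u$ for a stop at $u$ is modeled by adding $(k_u+k_v)/2$ to the distance between $u$ and $v$. At a warehouse this is a charge per truck.

A policy starts with no stock and specifies orders, tours and quantities, finitely many in any bounded time interval. Each unit passes through one warehouse. The cost of a policy is the upper limit, as $T\to\infty$, of its expected cost in $[0,T]$ divided by $T$. We use the following notation.

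| Symbol | Meaning |
|---|---|
| $C^*$ | The infimum of the costs of all policies |
| $D(u,v)$ | The distance between $u$ and $v$ |
| $y$ | A *network*: a non-negative capacity $y_{uv}$ for each unordered pair |
| $\ell(y)$ | Its length, $\sum D(u,v)y_{uv}$ |
| $y(X,Y)$ | The capacity between disjoint sets $X$ and $Y$ |
| $y(\delta X)$ | The capacity between $X$ and its complement |
| $\mathrm{con}_y(u,v)$ | The minimum of $y(\delta X)$ over sets separating $u$ from $v$ |

Note that $\mathrm{con}_y(u,w)\ge\min\{\mathrm{con}_y(u,v),\mathrm{con}_y(v,w)\}$.

Given a policy and a horizon $T$, the *rate* of an event is its number of occurrences in $[0,T]$ divided by $T$. The rates at which edges are traveled form a network $y$, and $\ell(y)$ is the average routing cost. Tours that cross the boundary of $X$ have rate at most $y(\delta X)/2$. The first lemma turns this into a bound on inventory.

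**Lemma 1** *Let demand occur at rate $d$. Suppose that a fraction $u$ of the units consumed in $[0,T]$ is divided into at most $fT$ batches, and that each batch has a starting time before which none of it is consumed. The total time from start to consumption of these units is at least $Tdu^2/(2f)$.*

**Proof:** A batch of size $q$ is consumed at rate at most $d$, so it contributes at least $q^2/(2d)$. The sizes sum to $udT$. Apply the Cauchy–Schwarz inequality. □

The second lemma turns a network into routes. It uses the following theorem of Bang-Jensen, Frank and Jackson (1995), in the polynomial time weighted form of Post and Swamy (2015).

Let a digraph have rational arc capacities and a root $w$. Suppose that at every other vertex the entering capacity is at least the leaving capacity. Given $F\ge0$, one can find arborescences rooted at $w$, not necessarily spanning, with weights that sum to $F$ and respect the capacities. Each vertex $v$ lies in arborescences of total weight at least the smaller of $F$ and the maximum flow from $w$ to $v$.

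**Lemma 2** *Suppose that $\mathrm{con}_y(v,w)\ge2f_v$ for all $v\ne w$. In polynomial time one can find tours $P$ through $w$ and rates $x_P>0$ such that*

$$\sum_P x_P\le\max_v f_v,\qquad \sum_{P\ni v}x_P\ge f_v,\qquad \sum_Px_P\,\mathrm{length}(P)\le2\ell(y).$$

*Drive each tour once at time zero, and afterwards at intervals $1/x_P$ with independent uniformly random phases. At any fixed time, the expected time since $v$ was last visited is at most $1/f_v$.*

**Proof:** Replace each edge by two opposite arcs, each with half its capacity. Apply the theorem with $F=\max f_v$, and double each arborescence to get a tour. The probability that $v$ has had no visit for a time $t$ is at most

$$\prod_{P\ni v}\max(0,1-x_Pt)\le e^{-f_vt}.$$

Integrate over $t$. □

Cut relaxations with a requirement at each vertex were studied by Goemans and Bertsimas (1993). Randomization has been used to turn frequencies into schedules by Bar-Noy et al. (2002), among others.

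We now come to the partition lemma. Think of $s_v$ as the capacity of an outlet at $v$, and of $R(v)$ as the cost per unit of capacity of connecting $v$ to a source of supply. Write $s(X)=\sum_{v\in X}s_v$ and $\lambda(X)=\max_{v\in X}\lambda_v$. The hypothesis says that each vertex $v$ can send a flow $\lambda_v$ to the outlets, possibly spread over many of them. The conclusion gives each cluster a single connection.

**Lemma 3** *Let $y$ be a network on $V$. Let $s_v,\lambda_v,R(v)\ge0$ satisfy $R(u)\le D(u,v)+R(v)$ for all $u,v$, and*

$$y(\delta X)+s(X)\ge\lambda(X)\quad\text{for all nonempty }X\subseteq V.\tag{1}$$

*In polynomial time one can partition $V$ into clusters with the following properties. For a cluster $U$, let $c_U$ be a vertex of $U$ with the largest $\lambda$, and let $y[U]$ be the restriction of $y$ to $U$. Then*

$$\mathrm{con}_{8y[U]}(v,c_U)\ge\lambda_v\quad\text{for all }v\in U\setminus\{c_U\},\tag{2}$$

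$$\sum_U\Big(8\ell(y[U])+\lambda(U)R(c_U)\Big)\le12\Big(\ell(y)+\sum_vs_vR(v)\Big).\tag{3}$$

The proof repeatedly removes a minimal set with a small boundary, a device also used in Steiner forest packing (Lau 2005; Chekuri and Shepherd 2009). Here the permitted boundary depends on the largest requirement inside the set.

**Proof:** Let $A$ be the set of vertices not yet clustered. Call a nonempty set $X\subseteq A$ *isolated* if $y(X,A\setminus X)\le\lambda(X)/4$. The set $A$ itself is isolated. Take an inclusion-minimal isolated set $U$ as the next cluster, remove it from $A$, and repeat.

To look for a smaller isolated set inside $U$, consider each ordered pair $c,v$ of distinct vertices of $U$. Compute a minimum cut in $y[A]$ between $c$ and $(A\setminus U)\cup\{v\}$, and compare it with $\lambda_c/4$. Thus the procedure is polynomial.

Fix a cluster $U$ with center $c=c_U$, and let $A$ be the set from which it was taken. For $X\subseteq U$ put $b(X)=y(X,A\setminus U)$. This is the capacity from $X$ to later clusters, and $b(U)\le\lambda_c/4$.

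Let $X$ be a nonempty subset of $U\setminus\{c\}$, and put $e=y(X,U\setminus X)$. Neither $X$ nor $U\setminus X$ is isolated, so

$$e+b(X)>\lambda(X)/4,\qquad e+b(U\setminus X)>\lambda_c/4\ge b(U).$$

The second inequality gives $e>b(X)$. The first then gives $e>\lambda(X)/8$, which proves (2).

Since $e\ge b(X)$ for every such $X$, the max-flow min-cut theorem shows that the vertices $v\in U$ can simultaneously send $b(\{v\})$ to $c$ within $y[U]$. Along a path, $R$ changes by at most the length of the path. Therefore

$$\sum_{v\in U}b(\{v\})R(v)\le\ell(y[U])+b(U)R(c).\tag{4}$$

By (1), $c$ can send $\lambda_c$ to the outlets in the whole network. Decompose this flow into paths, and stop each path when it first leaves $U$ or takes an outlet. Discard the paths that stop in a later cluster. They carry at most $b(U)$. Each remaining path ends at an outlet in $U$ or at a vertex of $V\setminus A$. Hence

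$$(\lambda_c-b(U))R(c)\le\ell(y[U])+\sum_{v\in U}s_vR(v)+\sum_{u\in U,\ v\notin A}y_{uv}\big(D(u,v)+R(v)\big).\tag{5}$$

Sum (5) over the clusters. The terms $y_{uv}R(v)$ add up to the sum of the left sides of (4). Each edge between clusters occurs once. We obtain

$$\sum_U\big(\lambda(U)-2b(U)\big)R(c_U)\le2\ell(y)+\sum_vs_vR(v).$$

Since $2b(U)\le\lambda(U)/2$, it follows that

$$\sum_U\lambda(U)R(c_U)\le4\ell(y)+2\sum_vs_vR(v).$$

Adding $\sum_U8\ell(y[U])\le8\ell(y)$ gives (3). □

## 3 A Single Sourcing Heuristic for One Product

In this section the set $W$ of warehouses is given and trucks are uncapacitated. Retailer $i$ sells the product at rate $d_i>0$ and holds it at the common cost rate $h$.

A unit of the product consists of one unit of each of several components, which are delivered to the retailer together. Component $g$ comes from supplier $\sigma_g$. Each warehouse runs its own pickup tours through the suppliers, and separate delivery tours through the retailers. Holding component $g$ at warehouse $w$ costs $\rho_{wg}h$, where $\rho_{wg}>0$ and $\sum_g\rho_{wg}\le1$.

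The pickup distances may be given by a separate metric for each warehouse. In particular, an arbitrary fixed order cost $K_w$ is modeled by one supplier at distance $K_w/2$ from $w$.

**Theorem 1** *For this system one can compute in polynomial time a single sourcing policy whose cost is at most $10C^*$. It uses polynomially many routes, each driven at its own fixed interval with a random phase.*

**Proof:** We summarize the supply side of warehouse $w$ by one number, obtained by minimizing over pickup networks $y'$:

$$\kappa_w=\min\Big\{\ell(y')\ :\ \sum_g\frac{\rho_{wg}}{\mathrm{con}_{y'}(\sigma_g,w)}\le1\Big\}.\tag{6}$$

Let $y'_w$ attain the minimum. Let $V$ consist of the retailers and the warehouse sites, and put

$$R(v)=\min_{w\in W}\big(D(v,w)+\kappa_w\big).$$

Define

$$B(W)=\min\Big\{\ell(y)+\sum_vs_vR(v)+\sum_i\frac{hd_i}{\lambda_i}\ :\ (y,s,\lambda)\ge0\text{ satisfies (1)}\Big\},\tag{7}$$

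where $\lambda_v=0$ at the warehouse sites. Both programs are convex, and their cut constraints can be separated by minimum cut computations. The ellipsoid method solves them to any fixed relative accuracy in polynomial time.

**Claim 1.1** $B(W)\le C^*$.

**Proof:** Fix a policy and a horizon. Let $y$ be its network of delivery rates. Let $F_{wg}$ be the rate of pickup tours from $w$ that visit $\sigma_g$. Put

$$s_w=\Big(\sum_g\frac{\rho_{wg}}{2F_{wg}}\Big)^{-1},$$

with $s_w=0$ if some $F_{wg}$ is zero, and put $s_v=0$ for $v\notin W$. If $s_w>0$, the pickup network of $w$ divided by $s_w$ is feasible in (6). The average pickup cost at $w$ is therefore at least $\kappa_ws_w\ge R(w)s_w$.

Fix a retailer $i$ and a set $X\ni i$. Let $u_0$ be the fraction of its consumption that comes from warehouses outside $X$. Let $u_w$ be the fraction that comes from $w\in X$.

Batch the units of the first kind by the tour that delivered them. By Lemma 1 their average holding cost is at least $hd_iu_0^2/y(\delta X)$.

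For the units from $w$, batch each component by its pickup tour. Component $g$ can be charged at rate $\rho_{wg}h$ from pickup until consumption, because $\sum_g\rho_{wg}\le1$. These units therefore cost at least

$$\sum_g\frac{\rho_{wg}hd_iu_w^2}{2F_{wg}}=\frac{hd_iu_w^2}{s_w}.$$

The fractions sum to one. By the Cauchy–Schwarz inequality, the holding cost of the units consumed at $i$ is at least $hd_i/(y(\delta X)+s(X))$. Let $\lambda_i$ be the minimum of this denominator over $X\ni i$. We have a feasible solution of (7) whose value is at most the average cost of the policy. This proves Claim 1.1.

Take an optimal solution of (7). Write its value as $B_1+B_2$, where $B_2=\sum_ihd_i/\lambda_i$, and apply Lemma 3. Assign each cluster $U$, with center $c$, to a warehouse $w$ that attains $R(c)$.

For the deliveries of $U$, add an edge of capacity $\lambda_c$ from $c$ to $w$ to the network $8y[U]$. By (2), every retailer $i\in U$ now has connectivity at least $\lambda_i$ to $w$. Apply Lemma 2 with $f_i=\lambda_i/2$.

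For its pickups, apply Lemma 2 to $\lambda_cy'_w$, with each supplier's frequency equal to half its connectivity to $w$. By (3), all of these routes together cost at most

$$2\sum_U\Big(8\ell(y[U])+\lambda_cD(c,w)+\lambda_c\kappa_w\Big)\le24B_1.$$

Supply each unit by the last delivery of its cluster to its retailer before it is consumed. Collect each of its components on the cluster's last visit to the supplier before that delivery. At time zero, pickups precede deliveries.

By Lemma 2 and the independence of the phases, the expected holding cost of a unit for $i\in U$ is at most

$$\frac{2h}{\lambda_i}+\sum_g\frac{2\rho_{wg}h}{\lambda_c\,\mathrm{con}_{y'_w}(\sigma_g,w)}\le\frac{4h}{\lambda_i}.$$

The average holding cost is thus at most $4B_2$.

Multiplying all rates by $\beta$ gives a policy of cost at most $24\beta B_1+4B_2/\beta$. For $\beta=1/\sqrt6$ this is $4\sqrt6\,B(W)<9.8\,C^*$. The remaining margin covers the approximate solution of (6) and (7) and a rational choice of $\beta$. □

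The theorem shows in particular that single sourcing raises the optimal cost by at most a constant factor. The next example shows that this conclusion needs an assumption on the retailers' holding cost rates.

**Proposition 1** *If the retailers may have different holding cost rates, then every single sourcing policy can cost $\Omega(\sqrt{\log N})\,C^*$. This occurs with one product, uncapacitated trucks and identical warehouses.*

**Proof:** Take a complete binary tree with $n=2^L$ leaves. Each leaf is a warehouse with order cost 1 and holding cost rate 1. Each node of height $a\ge1$ is a retailer with demand rate $d_a=4^a/L$.

Let $M=(nL)^2$. Two distinct nodes whose lowest common ancestor has height $a$ are at distance $\eta M^a$. A retailer of height $a$ has holding cost rate $h_a=1/(d_a\eta M^a)$. Choose $\eta$ so small that every $h_a$ is at least 1.

Let each warehouse order once per unit time. Choose the phases recursively, offsetting the two subtrees of a node of height $a$ by $2^{-a}$. The orders below such a node then occur at intervals $2^{-a}$.

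Serve each retailer by direct trips at its economic order interval, always from the warehouse below it that ordered most recently. Its trips and its own stock cost $2\sqrt{\eta M^ah_ad_a}=2$. Its warehouse stock costs at most $d_a2^{-a}=2^a/L$. Summing, and including the warehouse orders, gives $C^*\le4n$.

Now consider single sourcing. A retailer assigned to a warehouse that is not below it costs at least $2\sqrt M=2nL$, so suppose there is no such retailer. Each warehouse then serves at most one retailer of each height. If its highest retailer has height $a$, Lemma 1 shows that its orders and the stock they bring cost at least $\sqrt{2d_a}\ge2^a/\sqrt L$.

The number $2^a$ is at least half the sum of $2^{\text{height}}$ over the retailers of that warehouse. Over all retailers this sum is $nL$. The total cost is therefore at least $n\sqrt L/2$. □

## 4 Many Goods

We now consider the multi-warehouse system proposed by Herer and Roundy. The warehouses are given and trucks are uncapacitated. There are $m$ suppliers, and all distances come from one metric.

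A *commodity* $k$ is one good at one retailer. It has a supplier $\sigma_k$, a retailer $r_k$ and a demand rate $d_k>0$. Its holding cost rates at the warehouses and at $r_k$ lie in $[h_k,\gamma h_k]$, where $h_k>0$. Single sourcing assigns each commodity to one warehouse, which collects it and delivers it.

**Theorem 2** *For this system one can compute in polynomial time a single sourcing policy whose cost is $O(\sqrt{\gamma\log(m+1)})\,C^*$.*

We use two further published results.

- *Splitting off* (Mader 1978; Frank 1992). Given a network $y$ and a set $Z$ of vertices, one can find in polynomial time a network on $Z$ with the same connectivities between the points of $Z$. It arises by replacing capacity on pairs of edges $uv,vw$ by capacity on $uw$. In a metric its length is therefore at most $\ell(y)$.
- *Tree embedding* (Fakcharoenphol, Rao and Talwar 2004). Given a network $y$ on $Z$, one can find in polynomial time a tree containing $Z$ whose distances $D'$ satisfy $D'\ge D$ and $\sum y_{uv}D'(u,v)=O(\log|Z|)\,\ell(y)$.

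**Proof:** Let $(y,\lambda)$ minimize, to within a constant factor,

$$\ell(y)+\sum_k\frac{h_kd_k}{\lambda_k}\tag{8}$$

subject to $y(\delta X)\ge\lambda_k$ whenever $X$ contains $\sigma_k$ and either omits $r_k$ or contains no warehouse.

The minimum is at most $C^*$. Indeed, every unit of commodity $k$ must be carried out of such a set $X$. Batch the units by the tour on which this first happens, and apply Lemma 1.

Round each $\lambda_k$ down to a power of two. For a supplier or retailer $v$, let $\lambda_v$ be the largest $\lambda_k$ among its commodities.

Apply Lemma 3 with requirements only at the retailers. Put outlets of capacity $\max_k\lambda_k$ at the suppliers, and let $R$ be the distance to the nearest supplier. Condition (1) follows from the constraints of (8). Join the center of each cluster $U$ to its nearest supplier by an edge of capacity $\lambda(U)$.

For a supplier $\sigma$, let $y^\sigma$ be the sum of these edges and of the networks $8y[U]$, over the clusters joined to $\sigma$. Each retailer $r$ then has a supplier $a(r)$, its *anchor*, such that

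$$\mathrm{con}_{y^{a(r)}}(r,a(r))\ge\lambda_r,\qquad\sum_\sigma\ell(y^\sigma)\le12\ell(y).\tag{9}$$

Apply Lemma 3 again, with requirements only at the suppliers and outlets at the warehouses. This gives a network $\hat y$ of length at most $12\ell(y)$, in which each supplier $\sigma$ has connectivity at least $\lambda_\sigma$ to one warehouse $w(\sigma)$.

Put $Z_k=\{\sigma_k,\ a(r_k),\ w(\sigma_k)\}$ and $Z=\bigcup_kZ_k$. Then $|Z|\le2m$. In the network $y+\hat y+\sum_\sigma y^\sigma$, any two points of $Z_k$ have connectivity at least $\lambda_k$.

Let $\theta$ range over the powers of two between the smallest and the largest $\lambda_k$.

**Claim 2.1** *One can find partitions $\Pi_\theta$ of $Z$, which become coarser as $\theta$ decreases, and a spanning tree of each block, with two properties. The set $Z_k$ lies in one block of $\Pi_{\lambda_k}$. Moreover, if $L_\theta$ is the total length of the trees at level $\theta$, then $\sum_\theta\theta L_\theta=O(\log(m+1))\,\ell(y)$.*

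**Proof:** Split off the vertices outside $Z$ from the network above, and embed the result in a tree. For a tree edge $e$, let $\theta_e$ be the largest $\lambda_k$ such that deleting $e$ splits $Z_k$, or zero if there is no such $k$.

The network has capacity at least $\theta_e$ across the cut defined by $e$. Hence

$$\sum_e\theta_eD'(e)=O(\log(m+1))\,\ell(y).$$

Let the blocks of $\Pi_\theta$ be the intersections of $Z$ with the components formed by the edges with $\theta_e\ge\theta$. Doubling a component and taking shortcuts gives a spanning tree of its block. Since the powers of two not exceeding $\theta_e$ sum to at most $2\theta_e$, we have $\sum_\theta\theta L_\theta\le4\sum_e\theta_eD'(e)$. This proves Claim 2.1.

Give each block that contains a warehouse a *hub*, working from the largest $\theta$ to the smallest. If the block contains blocks of the previous level that have hubs, it inherits the hub of a largest such block. Otherwise its hub is any warehouse in it.

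When the block containing a supplier changes from one hub to another, its size at least doubles. Each supplier therefore lies in blocks with at most $1+\log_2(2m)$ different hubs.

Assign commodity $k$ to the hub of the block of $\Pi_{\lambda_k}$ that contains $Z_k$. Build a network for each hub $w$ from two parts:

1. For each level $\theta$ and each block with hub $w$, put capacity $\theta$ on the tree of that block.
2. Add one copy of $y^\sigma$ for each supplier $\sigma$ that lies in any of those blocks.

By Claim 2.1, (9) and the bound on the number of hubs, these networks have total length $O(\log(m+1))\,\ell(y)$.

If $k$ is assigned to $w$, the first part gives $\sigma_k$ and $a(r_k)$ connectivity at least $\lambda_k$ to $w$. By (9), the second part extends this to $r_k$.

Apply Lemma 2 twice at each hub, once for pickups and once for deliveries, and shortcut the sites that are not needed. Route the units as in Theorem 1. A unit of commodity $k$ is held for an expected time of at most $4/\lambda_k$. After all rates are multiplied by $\beta$, the cost is at most

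$$\beta\,O(\log(m+1))\,\ell(y)+\frac{4\gamma}{\beta}\sum_k\frac{h_kd_k}{\lambda_k}.$$

Take $\beta$ of order $\sqrt{\gamma/\log(m+1)}$. □

## 5 Truck Capacities and Warehouse Location

In this section the policy chooses a set of warehouses, once and for all, from candidate sites $j$ with rents $o_j\ge0$. An order by a warehouse costs $K\ge0$ and may contain any goods.

Retailer $i$ has demand rate $d_i>0$ and holding cost rate $h_i$. Its goods have holding cost rate $h_i^w$ at every warehouse, where $0<h_i^w\le h_i$. A truck carries at most $Q$, which may be infinite. Any number of trucks may leave together, and a delivery may be split among them.

**Theorem 3** *For this system one can compute in polynomial time a set of warehouses, and the routes and rates of a randomized policy using them, whose cost including rents is $O(C^*)$. The constant is absolute.*

Proposition 1 shows what the proof must allow for. Many warehouses that order rarely can together give a retailer fresh goods often. Deliveries must then be timed to follow the orders.

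**Proof:** Call the time between a tour and the latest order at its warehouse the *delay* of the tour. Call the time that a unit spends at its retailer its *wait*.

Compute rational bounds $0<C_0\le C^*\le C_1$. For $C_0$, use the economic order quantity bound for one retailer served from its nearest site. For $C_1$, use any direct shipping policy.

Let $t$ and $\tau$ range over the powers of two from $t_{\min}$ to $t_{\max}$, where

$$2t_{\min}\sum_id_ih_i\le C_0,\qquad t_{\max}\min_id_ih_i^w\ge8C_1.$$

Polynomially many values suffice. Delays and waits are rounded up to this grid.

We use a linear program with four kinds of non-negative variables:

- $z_j$ indicates that site $j$ is open.
- $F_j$ is the order rate of site $j$.
- $y^{jt}$ is the network of the tours from $j$ with delay $t$.
- $u_{ijt\tau}$ is the fraction of the demand of $i$ that is supplied by those tours and has wait $\tau$.

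Put $c_{ijt\tau}=h_i^wt+h_i\tau+2D(i,j)/Q$. The program is

$$B=\min\ \sum_j(o_jz_j+KF_j)+\sum_{j,t}\ell(y^{jt})+\sum_{i,j,t,\tau}d_ic_{ijt\tau}u_{ijt\tau}$$

subject to

$$\sum_{j,t,\tau}u_{ijt\tau}\ge\frac34\quad\text{for all }i,\tag{10}$$

$$\sum_{t,\tau}u_{ijt\tau}\le z_j\quad\text{for all }i,j,\tag{11}$$

$$2\sum_{\tau'\le\tau}u_{ijt\tau'}\le\tau\,y^{jt}(\delta X)\quad\text{for all }i,j,t,\tau\text{ and }X\text{ separating }i\text{ from }j,\tag{12}$$

$$\sum_{t'\le t,\ \tau'\le\tau}u_{ijt'\tau'}\le(t+\tau)F_j\quad\text{for all }i,j,t,\tau.\tag{13}$$

It can be solved in polynomial time.

**Claim 3.1** $B\le3C^*$.

**Proof:** Take a schedule and a horizon with average cost $C\le2C_1$. Give the variables their stated meanings, ignoring delays and waits above $t_{\max}$. By the choice of $t_{\max}$, at most a quarter of the units of any retailer are held longer than $t_{\max}$. This gives (10), and (11) is immediate.

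One tour can supply at most $\tau d_i$ units to $i$ with wait at most $\tau$. This gives (12). A unit counted in (13) is consumed within $t+\tau$ after some order at $j$, and at most $(t+\tau)d_i$ units are consumed in that period. This gives (13).

A tour from $j$ that delivers quantities $q_i$ has length at least $2\sum_iq_iD(i,j)/Q$. The routing cost is therefore counted at most twice. Rounding at most doubles a time and adds $t_{\min}$ to it. Thus $B\le2C+C_0$, and $C$ can be taken arbitrarily close to or below $C^*$. This proves Claim 3.1.

We next filter the solution and open warehouses, following Lin and Vitter (1992) and Shmoys, Tardos and Aardal (1997). Put

$$\pi_i=4\sum_{j,t,\tau}c_{ijt\tau}u_{ijt\tau},\qquad\text{so that}\qquad\sum_id_i\pi_i\le4B.$$

Call $(j,t,\tau)$ *good* for $i$ if $c_{ijt\tau}\le\pi_i$. The good triples have total $u$-value at least $1/2$. Let $\tau_i$ be the largest grid value with $h_i\tau_i\le\pi_i$.

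Let $R_i$ be the smallest radius such that the good triples with $D(i,j)\le R_i$ have total value at least $1/4$. We use these near triples to open a warehouse, and the far ones to supply the retailer. If $D(i,j)\ge R_i$, let $v_{ijt}$ be the sum of $u_{ijt\tau}$ over good $\tau$. Otherwise let $v_{ijt}=0$. Then

$$\sum_{j,t}v_{ijt}\ge\frac14.\tag{14}$$

By (11), the set of sites within $R_i$ of $i$ has $z$-value at least $1/4$. Consider these sets in order of increasing radius, and select each one that is disjoint from those already selected. Open the cheapest site in each selected set. The total rent is at most $4\sum_jo_jz_j$, and each retailer $i$ has an open site within $3R_i$.

Let $\phi(j)$ be the open site nearest to $j$. Whenever $v_{ijt}>0$ we have

$$D(j,\phi(j))\le D(i,j)+3R_i\le4D(i,j).\tag{15}$$

By (12), Lemma 2 applies to $y^{jt}$ with root $j$ and frequencies $f_i=v_{ijt}/\tau_i$. We use only its tours $P$ and rates $x_P$. Keep on these tours only the retailers with $v_{ijt}>0$, and discard the tours that become empty.

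Move the start of each tour from $j$ to $\phi(j)$. By (15), its length grows by a factor of at most 5. We continue to call it a tour of type $(j,t)$.

The schedule is generated as follows, with all choices independent.

1. For each site $j$, warehouse $\phi(j)$ places *$j$-orders* according to a Poisson process of rate $F_j$.
2. After each $j$-order, consider each tour $P$ of type $(j,t)$ and each integer $p\ge0$. Dispatch $P$ a Poisson number of times with mean $2^{-p}x_P/F_j$. The time from the order to each dispatch is uniform on $[2^pt,\,2^{p+1}t)$. These dispatches have *index* $p$, and they carry goods from that order.
3. At time zero, each retailer receives a direct delivery of newly ordered goods from its nearest open site.

Step 2 is well defined, since $F_j>0$ by (13) whenever a tour of type $(j,t)$ remains. The total dispatch rate of $P$ is at most $2x_P$.

Supply each unit of demand by the earlier visit to its retailer that minimizes the holding cost of that unit. This determines all quantities. The dispatches with large indices are there to cover long gaps between orders.

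**Claim 3.2** *Fix $i$, $p$ and a time $T\ge3\cdot4^pt_{\max}$. The probability that $i$ has no visit of index $p$ during $[T-4^p\tau_i,\,T]$ is at most $\exp(-2^p/20)$.*

**Proof:** Write $\tau=\tau_i$. By independently ignoring some visits, we may assume that the mean number of visits to $i$ of type $(j,t)$ and index $p$, per $j$-order, is exactly

$$\frac{2^{-p}v_{ijt}}{\tau F_j}.$$

For a $j$-order at time $T-a$, let $\Lambda_j(a)$ be the mean number of these visits, over all $t$, that fall in the given interval. The assumption on $T$ ensures that only $0\le a\le T$ can contribute. The interval has length $4^p\tau$, so

$$F_j\int_0^T\Lambda_j(a)\,da=2^p\sum_tv_{ijt}.\tag{16}$$

We show that $\Lambda_j(a)\le4$. By (13), $\sum_{t<\tau}v_{ijt}\le2\tau F_j$. The types with $t<\tau$ therefore contribute at most 2 in total.

For $t\ge\tau$, (13) gives $v_{ijt}\le2tF_j$. The visits of this type are spread over an interval of length $2^pt$, so their intensity is at most $2\cdot4^{-p}/\tau$. The intervals for different $t$ are disjoint. These types therefore also contribute at most 2.

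The order produces a visit in the given interval with probability $1-e^{-\Lambda_j(a)}\ge\Lambda_j(a)/5$. The number of orders that do so is Poisson. By (14) and (16), its mean is at least $2^p/20$. This proves Claim 3.2.

Every type that visits $i$ satisfies $h_i^wt\le\pi_i$. If the visit in Claim 3.2 occurs, the unit consumed at time $T$ has holding cost at most

$$h_i^w2^{p+1}t+h_i4^p\tau_i\le3\cdot4^p\pi_i.$$

Its holding cost never exceeds $h_iT$, because of step 3. As $T\to\infty$, its expected holding cost is therefore at most

$$3\pi_i\Big(1+\sum_{p\ge0}4^{p+1}e^{-2^p/20}\Big)+o(1)=O(\pi_i).$$

The same estimates show that the age of a unit has a tail that decays faster than every power. Units bought before $T$ and consumed after $T$ thus contribute $o(T)$ to the expected costs in $[0,T]$. The average holding cost is $O(\sum_id_i\pi_i)=O(B)$.

It remains to respect the truck capacity. We split each dispatch as in Haimovich and Rinnooy Kan (1985). Lay its quantities $q_i$ end to end in tour order, and cut at spacing $Q$ from a uniformly random offset. A cut within the quantity for $i$ requires one extra round trip between $i$ and the warehouse. The expected extra length is $2\sum_iq_iD(i,\phi(j))/Q$.

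By (15), $D(i,\phi(j))\le5D(i,j)$. Since $2D(i,j)/Q\le\pi_i$, the extra cost is at most $5\pi_i$ per unit delivered to $i$. The initial deliveries satisfy the same bound.

The rents, orders, tours and extra round trips together have average cost at most

$$4\sum_jo_jz_j+K\sum_jF_j+20\sum_{j,t}\ell(y^{jt})+5\sum_id_i\pi_i=O(B).$$

Claim 3.1 completes the proof. □

Taking one candidate site gives the following.

**Corollary 3.1** *Consider the one warehouse problem with metric tour costs, fixed truck, stop and warehouse order costs, and holding cost rates $0<h_i^w\le h_i$. It has a polynomial time randomized constant factor heuristic. The same is true for capacitated trucks with split deliveries.*

We can also use Theorem 3 to choose the warehouses in Section 3.

**Corollary 3.2** *Suppose that the warehouses of Section 3 must be chosen from candidate sites with rents. One can compute in polynomial time a set of warehouses and a single sourcing policy whose total cost is $O(C^*)$.*

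**Proof:** Write $o(W)$ for the rent of a set $W$, and include all candidate sites in the vertex set of (7). Form an auxiliary system of the type treated in Theorem 3. It has the same retailers, sites and rents, with $K=0$, $Q=\infty$ and $h_i^w=h_i=h$. Site $j$ has a charge of $2\kappa_j$ per truck.

Every auxiliary policy that opens $W$ costs at least $o(W)+B(W)$. To see this, let $y$ be its network of rates, and let $s_w$ be twice the rate of trucks leaving $w$. Its truck charges are at least $\sum_ws_wR(w)$. A retailer in $X$ is visited at rate at most $(y(\delta X)+s(X))/2$, and Lemma 1 applies.

Conversely, for any $W$, the delivery routes of Theorem 1 form an auxiliary policy. Before scaling, the routes of a cluster have total rate at most $\lambda_c/2$, by Lemma 2. Their truck charges are thus at most $\lambda_c\kappa_w$, which is within the amount allowed for pickups. The auxiliary optimum is therefore at most $\min_W(o(W)+10B(W))$.

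It follows that Theorem 3 finds a set $W$ that minimizes $o(W)+B(W)$ to within a constant factor. By Claim 1.1 this minimum is at most $C^*$. Apply Theorem 1 to $W$. □

## 6 Future Research

We have given bounds independent of the number of retailers for distribution systems with several warehouses. With a common retailer holding cost rate and uncapacitated trucks, single sourcing of one product costs only a constant factor. If single sourcing is not required and the warehouses have common order and holding costs, a constant factor is available even with truck capacities and location decisions.

The main remaining question is whether the dependence on $m$ and $\gamma$ in Theorem 2 can be removed when the comparison is with the best single sourcing policy. Proposition 1 shows that removing $\gamma$ would need a lower bound that uses the single sourcing requirement. We would also like to combine that requirement with truck capacities.

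Theorem 3 leaves room for a much smaller constant and for a simpler, periodic schedule. Delivery time windows and limits on the size of the fleet are not covered by our methods.

## A Submodular Estimates of Tour Length

Let $T(S)$ be the length of a shortest tour through one warehouse and the retailers in $S$. Herer and Roundy seek a monotone submodular function $K$ with $T\le K\le\alpha T$. Twice the expected length of the subtree spanning $S$ and the warehouse, in a random tree embedding, achieves $\alpha=O(\log N)$. This order cannot be improved in the plane.

**Proposition 2** *Let $n=2^L$. Place retailers at the points of $\{0,\dots,n-1\}^2$ and the warehouse at $(-1,-1)$. Then every such $K$ has $\alpha=\Omega(L)$.*

**Proof:** Average $K$ over all translations modulo $n$. The result $\bar K$ is monotone, submodular and invariant under these translations.

Let $G_a$ be the set of $4^a$ points whose coordinates are multiples of $n/2^a$, and put $K_a=\bar K(G_a)$. In every translate of $G_a$ the points are at least $n/2^a$ apart. Hence $K_a\ge2^an$ for $1\le a\le L$.

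Let $S_1,S_2,S_3$ be the row, the column and the diagonal through the origin. Each translate of one of them lies on at most two segments. Thus $\bar K(S_j)=O(\alpha n)$, and also $K_0=O(\alpha n)$. Put

$$\mu_{aj}=\bar K\big(G_a\cup(S_j\cap G_{a+1})\big)-K_a.$$

Adding the points of $S_j$ level by level and using submodularity gives $\bar K(S_j)\ge\sum_{a<L}\mu_{aj}$.

The set $G_{a+1}\setminus G_a$ is covered by $2^a$ translates of each of the three sets $S_j\cap(G_{a+1}\setminus G_a)$, using translations that preserve $G_a$. By submodularity and invariance, $K_{a+1}-K_a\le2^a\sum_j\mu_{aj}$. Therefore

$$\sum_{j=1}^3\bar K(S_j)\ \ge\ \sum_{a=0}^{L-1}2^{-a}(K_{a+1}-K_a)\ \ge\ \sum_{a=1}^L2^{-a}K_a-K_0\ \ge\ Ln-K_0.$$

It follows that $Ln=O(\alpha n)$. □

## B Bibliography

Anily, S., and A. Federgruen. 1990. One Warehouse Multiple Retailer Systems with Vehicle Routing Costs. *Management Science* **36**, 92–114.

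Anily, S., and A. Federgruen. 1993. Two-Echelon Distribution Systems with Vehicle Routing Costs and Central Inventories. *Operations Research* **41**, 37–47.

Bang-Jensen, J., A. Frank and B. Jackson. 1995. Preserving and Increasing Local Edge-Connectivity in Mixed Graphs. *SIAM J. Discrete Math.* **8**, 155–178.

Bar-Noy, A., R. Bhatia, J. Naor and B. Schieber. 2002. Minimizing Service and Operation Costs of Periodic Scheduling. *Mathematics of Operations Research* **27**, 518–544.

Bosman, T., M. van Ee, Y. Jiao, A. Marchetti-Spaccamela, R. Ravi and L. Stougie. 2017. Approximation Algorithms for Replenishment Problems with Fixed Turnover Times. arXiv:1712.05218.

Bosman, T., and N. Olver. 2020. Improved Approximation Algorithms for Inventory Problems. *Proc. IPCO*. arXiv:1912.00101.

Chekuri, C., and F. B. Shepherd. 2009. Approximate Integer Decompositions for Undirected Network Design Problems. *SIAM J. Discrete Math.* **23**, 163–177.

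Fakcharoenphol, J., S. Rao and K. Talwar. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Computer and System Sciences* **69**, 485–497.

Frank, A. 1992. Augmenting Graphs to Meet Edge-Connectivity Requirements. *SIAM J. Discrete Math.* **5**, 25–53.

Gallego, G., and D. Simchi-Levi. 1990. On the Effectiveness of Direct Shipping Strategy for the One-Warehouse Multi-Retailer R-Systems. *Management Science* **36**, 240–243.

Goemans, M. X., and D. J. Bertsimas. 1993. Survivable Networks, Linear Programming Relaxations and the Parsimonious Property. *Mathematical Programming* **60**, 145–166.

Haimovich, M., and A. H. G. Rinnooy Kan. 1985. Bounds and Heuristics for Capacitated Routing Problems. *Mathematics of Operations Research* **10**, 527–542.

Harks, T., F. G. König and J. Matuschke. 2013. Approximation Algorithms for Capacitated Location Routing. *Transportation Science* **47**, 3–22.

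Herer, Y., and R. Roundy. 1990. Heuristics for a One Warehouse Multi-Retailer Distribution Problem with Performance Bounds. *Tech. Report No. 916, School of Operations Research and Industrial Engineering, Cornell University.* Revised in *Operations Research* **45** (1997), 102–115.

Jiao, Y., and R. Ravi. 2019. Inventory Routing Problem with Facility Location. arXiv:1905.00148.

Lau, L. C. 2005. Packing Steiner Forests. *Proc. IPCO*.

Li, Y., J. Shu, X. Wang, N. Xiu, D. Xu and J. Zhang. 2013. Approximation Algorithms for Integrated Distribution Network Design Problems. *INFORMS J. Computing* **25**, 572–584.

Lin, J.-H., and J. S. Vitter. 1992. ε-Approximations with Minimum Packing Constraint Violation. *Proc. STOC*.

Mader, W. 1978. A Reduction Method for Edge-Connectivity in Graphs. *Annals of Discrete Mathematics* **3**, 145–164.

Nagarajan, V., and C. Shi. 2016. Approximation Algorithms for Inventory Problems with Submodular or Routing Costs. *Mathematical Programming* **160**, 225–244.

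Post, I., and C. Swamy. 2015. Linear-Programming Based Approximation Algorithms for Multi-Vehicle Minimum Latency Problems. *Proc. SODA*. arXiv:1411.4573.

Roundy, R. 1985. 98%-Effective Integer-Ratio Lot-Sizing for One-Warehouse Multi-Retailer Systems. *Management Science* **31**, 1416–1430.

Segev, D. 2025. Near-Optimal Dynamic Policies for Joint Replenishment in Continuous/Discrete Time. arXiv:2506.18491.

Shmoys, D. B., É. Tardos and K. Aardal. 1997. Approximation Algorithms for Facility Location Problems. *Proc. STOC*.

Teo, C.-P., and J. Shu. 2004. Warehouse-Retailer Network Design Problem. *Operations Research* **52**, 396–408.
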